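# Polynomial-Time Global Convergence of Gradient Descent for Shallow Linear Neural Networks with a Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of iterations that plain gradient descent needs to train a shallow linear network with a bottleneck. The inputs may be correlated or rank deficient, the labels are arbitrary, and no spectral gap is assumed. With a small multiple of the balancing regularizer of Zhu, Soudry, Eldar and Wakin, and a large Gaussian initialization of the output layer, gradient descent reaches any prescribed accuracy in polynomially many iterations. When the bottleneck is sufficiently narrow, the usual fan-in Gaussian initialization suffices without a regularizer, and the error decays like $1/t$. We also prove that the regularizer reduces the dependence of the iteration count on the initialization scale $\alpha$ from $\Omega(\alpha^4)$ to $O(\log\alpha)$.

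## 1 Introduction

The squared error of a shallow linear network has a well understood landscape. Extending [2,3], Zhu, Soudry, Eldar and Wakin [1] proved that, for inputs of full row rank, every critical point is a global minimum or a strict saddle. This holds with and without a data-dependent balancing regularizer. Their motivation was the global convergence of gradient descent, and they reported that the regularizer sometimes accelerates it in experiments.

A benign landscape does not bound the running time. Randomly initialized gradient descent avoids strict saddles in the limit [4], but it can need exponential time to pass a chain of them [5]. The general polynomial bounds add noise to the iterates [6]. A network with $d_0$ inputs, $d_1$ hidden units and $d_2$ outputs can have exponentially many saddle levels, so the concern applies here.

Direct analyses of the trajectory give polynomial bounds in two main settings. In the first, the inputs are whitened and training is matrix factorization [10,11]. In the second, there is no bottleneck, meaning $d_1\ge\min(d_0,d_2)$ [14–16]. The classical problem of Baldi and Hornik [2] has both correlated inputs and a bottleneck. For that problem, the global guarantees we know for plain gradient methods are asymptotic [7–9].

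This paper gives polynomial bounds for that problem (see Table 1). The main observation concerns the regularizer of [1]. While it shrinks a large output layer, it also equalizes that layer's singular values. The first layer then tracks its least-squares value, and the range of the output layer follows a subspace iteration, whatever the input covariance. We prove that this iteration is stable enough to reach the optimum. For a narrow bottleneck, standard initialization already produces a large and nearly orthogonal output layer, and a finer stability argument removes the regularizer.

**Table 1.** Convergence guarantees without injected noise.

| result | inputs | hidden layer | initialization | guarantee |
|---|---|---|---|---|
| [7–9] | full row rank | any | almost every | asymptotic |
| [10,11] | whitened | bottleneck allowed | small Gaussian | rate depends on spectral gaps |
| [14–16] | general | no bottleneck | wide or imbalanced | linear rate |
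| Theorem 1 (regularized) | arbitrary | any $d_1<d_2$ | large Gaussian output layer | polynomial, gap-free |
| Theorem 2 (unregularized) | arbitrary | narrow | fan-in Gaussian or larger | $O(1/t)$, gap-free |

Section 2 introduces the tools. Section 3 states the results and compares them with earlier work. Section 4 proves them, using lemmas established in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $X^\dagger$ for the pseudoinverse. The letters $c,C$ denote positive absolute constants, and $\lesssim$ and $O(\cdot)$ hide only absolute constants in the proofs. If $0=y_0\le\dots\le y_n$ has increments at most $1$, then
$$\sum_{i<n}\frac{y_{i+1}-y_i}{1+y_i}\le2\log(1+y_n).\tag{1}$$

### 2.2 Perturbed subspace iteration

Let $1\le r<m$ and $M=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$. Its diagonal blocks of sizes $r$ and $m-r$ are $M_1$ and $M_2$. Let $Q\in\mathbb R^{m\times r}$ have orthonormal columns, with first $r$ rows $Q_1$ and remaining rows $Q_2$. Put
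$$P=QQ^T,\qquad \psi=\operatorname{tr}M_1-\operatorname{tr}(PM)\ge0,\qquad R=(I-P)MQ.$$
When $Q_1$ is invertible, put
$$K=Q_2Q_1^{-1},\quad L=[-K,\ I],\quad \mathcal D(K)=KM_1-M_2K,\quad G=\mathcal D(K)Q_1.$$
The operator $\mathcal D$ multiplies entry $(i,j)$ by $\lambda_j-\lambda_{r+i}\in[0,1]$. In the coordinate $K$, the range of $e^{sM}Q$ is $e^{-s\mathcal D}K$. We have
$$\begin{gathered}|Q_1^{-1}x|^2=|x|^2+|Kx|^2,\qquad \|L\|=\|Q_1^{-1}\|,\qquad LMQ=-G,\\ \langle Q_2,G\rangle=\psi,\qquad \|R\|_F\le\|G\|_F\le\|K\|_F.\end{gathered}\tag{2}$$
The identities follow from $Q_1^TQ_1+Q_2^TQ_2=I$. The bound on $R$ holds because $LR=-G$, $\ker L=\operatorname{range}Q$ and $LL^T\succeq I$.

**Definition 1.** Let $\varepsilon\le1$. A sequence $(Q_t)_{t_0\le t\le t_1}$ with invertible top blocks is an *$(\varepsilon,\zeta)$-iteration* with steps $h_t\in(0,\varepsilon]$ if, for $t_0\le t<t_1$,
$$K_{t+1}=K_t-G_tH_tQ_{1,t}^{-1}+\Xi_t,\tag{3}$$
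where $\|H_t-h_tI\|\le\varepsilon h_t$ and $\sum_t\|\Xi_t\|_F\le\zeta$.

### 2.3 Gaussian matrices

Let $\Omega\in\mathbb R^{m\times r}$ have independent standard normal entries and row blocks $\Omega_1,\Omega_2$ as above. For $x>0$ and any fixed diagonal $D$,
$$\Pr(\|\Omega_1^{-1}\|\ge x)\le\frac{2.35\sqrt r}{x},\qquad \mathbb E\big\|\Omega^TD^2\Omega-\|D\|_F^2I\big\|_F^2=r(r+1)\operatorname{tr}D^4.\tag{4}$$
The first bound is from [22]. The second follows by summing the variances of the entries.

## 3 Global Convergence in Shallow Linear Networks

Let $X\in\mathbb R^{d_0\times N}$ and $Y\in\mathbb R^{d_2\times N}$ be the data, and let $d_1<d_2$. For weights $Z=(W_1,W_2)\in\mathbb R^{d_1\times d_0}\times\mathbb R^{d_2\times d_1}$ and $0\le\mu\le1/2$, the objectives of [1] are
$$f(Z)=\tfrac12\|W_2W_1X-Y\|_F^2,\qquad g(Z)=f(Z)+\tfrac\mu4\|W_2^TW_2-W_1XX^TW_1^T\|_F^2.$$
Let $f^\star=\min f$, so that $g\ge f\ge f^\star$.

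We normalize $\|X\|,\|Y\|\le1$. Dividing both matrices by a common scalar achieves this and changes neither the minimizers of $f$ nor $YX^\dagger$. Fix a number
$$\omega\ge\max\{1,\|YX^\dagger\|\}.$$
The data enter our bounds only through $\omega$, much as the norm of the solution enters the rate for convex least squares. For an autoencoder ($Y=X$), we always have $\|YX^\dagger\|\le1$.

We run $Z_{t+1}=Z_t-\eta_t\nabla g(Z_t)$ and write $\tau_t=\sum_{u<t}\eta_u$. The output layer starts at $W_2^0=\alpha\Omega$, with $\Omega$ standard Gaussian. The first layer starts at any $W_1^0$ with $\|W_1^0\|_F\le\omega$. A step is *admissible* if
$$0<\eta_t\le\frac1{5(1+\|W_2^t\|^2+\|W_1^tX\|^2)}.$$
This is the usual local smoothness condition. Steps may depend on the iterates.

### 3.1 Main results

The first theorem applies to every bottleneck width.

**Theorem 1.** *Let $\delta\in(0,1)$, and suppose that $\mu\in(0,1/2]$ and $\alpha$ satisfy*
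$$\mu^{1/3}\log^2(1/\mu)\le\frac{c\,\delta^3}{d_1^2d_2\,\omega^2},\qquad \alpha^2\ge\frac{Cd_1}{\delta^2\mu}.\tag{5}$$
*With probability at least $1-\delta$, the following statements hold.*

*(i) For all admissible steps and every $t$ with $\tau_t\ge\mu^{-2/3}$,*
$$g(Z_t)-f^\star\le Cd_1\mu^{1/3}\log(1/\mu).\tag{6}$$

*(ii) The constant step $1/(20\|W_2^0\|^2)$ is admissible at all times. With it, (6) holds for all $t\ge20\|W_2^0\|^2\mu^{-2/3}$.*

*(iii) The steps $\eta_t=1/(10\|W_2^t\|^2)$ are admissible until $\tau_t\ge\mu^{-2/3}$. This takes at most $C\mu^{-1}\log\|W_2^0\|$ iterations.*

To reach accuracy $\epsilon$, take $\mu$ of order $\min\{\epsilon/d_1,\ \delta^3/(d_1^2d_2\omega^2)\}^3$, up to logarithms, and the smallest $\alpha$ allowed by (5). Both step rules then need a number of iterations polynomial in $d_2,\omega,1/\delta,1/\epsilon$ and independent of $d_0$ and $N$.

The second theorem needs no regularizer and no enlarged initialization.

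**Theorem 2.** *Let $\mu=0$, $\delta\in(0,1)$, $\alpha^2\ge1/d_1$ and $d_2\ge C(d_1\omega/\delta)^{48}$. With probability at least $1-\delta$, all admissible steps give*
$$f(Z_t)-f^\star\le\frac{C\alpha^2d_1d_2\log d_2}{\tau_t}\qquad\text{for }1\le t\le\exp(d_2^{1/48}).$$
*The constant step $1/(40\alpha^2d_2)$ is admissible throughout this range.*

We have not optimized the exponent $48$. Fan-in (LeCun) initialization uses variance $1/d_0$ in $W_1^0$ and $1/d_1$ in $W_2^0$. It satisfies $\|W_1^0\|_F^2\le d_1/\delta$ with probability at least $1-\delta$, and Theorem 2 then gives
$$f(Z_t)-f^\star\le\frac{Cd_2^2\log d_2}{d_1\,t}.$$
In particular, this holds for a sufficiently narrow linear autoencoder on every data set.

The third theorem is a deterministic lower bound.

**Theorem 3.** *Let $\mu=0$ and $\gamma=\sigma_{\min}(W_2^0)^{-2}\le1/2$. Suppose that $\chi:=d_1\omega^2\gamma\log(1/\gamma)\le c$. For all admissible steps and $t\le\gamma^{-2}$,*
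$$f(Z_t)\ge\min_{W_1}f(W_1,W_2^0)-Cd_1\gamma^2t-C\chi.$$

Fix the data, $\Omega$, $W_1^0$, and an accuracy smaller than that attainable with the output layer frozen. As $\alpha\to\infty$, unregularized gradient descent needs $\Omega(\alpha^4)$ iterations under every admissible schedule. With a sufficiently small fixed $\mu>0$, Theorem 1(iii) needs $O(\log\alpha)$. This proves a speed-up of the kind reported in [1].

Theorem 3 also shows that the dimension dependence in Theorem 2 is nearly sharp. Let $X=Y$ be an orthogonal projector of rank $d_1$. Freezing a random output layer leaves error at least $d_1/4$ with high probability. The error therefore stays above $d_1/8$ for $c\alpha^4d_2^2$ iterations, while $C\alpha^4d_2^2\log d_2$ iterations bring it below that level.

### 3.2 Connection to previous work on shallow linear neural networks

Convergence from almost every initialization is proved for gradient flow in [7,8] and for gradient descent in [9]. Eftekhari [8] also obtains a rate for whitened inputs, one hidden unit and a restricted set of initial points.

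The polynomial bounds of [10,11] concern matrix factorization from small initialization. Ward and Kolda [12] use an unbalanced, data-dependent initialization for alternating gradient descent on the same problem. Chen et al. [13] treat large initialization in the symmetric case, with a rate conditional on an assumption about saddle escape times. These results do not transfer to correlated inputs, because the change of variables that whitens $X$ changes the algorithm.

Without a bottleneck, lower bounds on the singular values of the layers yield a Polyak–Łojasiewicz inequality [14–16]. The recent support-gap condition of Zhang and Peyré [16] forces $d_1\ge\min(d_0,d_2)$. With a bottleneck, both layers can be well conditioned at a saddle, so one must also control the subspace being learned.

Several of our ingredients are known. Eliminating one layer is variable projection [18], and it underlies two-timescale analyses such as [19]. The linearization $e^{-s\mathcal D}K$ of Oja's flow is classical [20]. Determinant potentials for subspace learning appear in [21]. Dominé et al. [17] observe that LeCun initialization makes the layer imbalance nearly scalar, and they solve the dynamics for whitened inputs without a bottleneck. What we add is the orthogonalizing effect of the regularizer, a tracking bound free of the condition number of $X$, and a weighted stability estimate that reaches the standard initialization scale.

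## 4 Proof of Main Results

Write $m=d_2$, $r=d_1$, $U=W_2$, $V=W_1^T$, and
$$\Sigma=XX^T,\qquad W_\star=YX^\dagger,\qquad M=W_\star\Sigma W_\star^T.$$
Then $0\preceq M\preceq I$, and $W_\star\Sigma=YX^T$ has norm at most $1$. Rotate the outputs so that $M$ is as in Section 2.2. This preserves the algorithm and the law of $\Omega$.

For $U$ of full column rank, define
$$A=V^T\Sigma V,\quad B=U^TU,\quad \Gamma=B^{-1},\quad Q=U\Gamma^{1/2},\quad J=U\Gamma,$$
$$E=V-W_\star^TJ,\qquad \beta=\|\Sigma E\|_F,\qquad h=\eta\|\Gamma\|.$$
The matrix $E$ is the deviation of the first layer from a least-squares solution for the current $U$. The quantities $P,\psi,R,K,G$ are those attached to $Q$. We set $\mathcal L_n=\sum_{t<n}h_t\|G_t\|_F$.

Since $UV^T-W_\star=UE^T-(I-P)W_\star$, the Eckart–Young theorem gives
$$f-f^\star=\tfrac12\psi+\tfrac12\|UE^TX\|_F^2\le\tfrac12\psi+\tfrac12\|B\|\,\|E\|_F\,\beta.\tag{7}$$
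All steps below are admissible.

### 4.1 Proof of Theorem 1

We use five lemmas, proved in Appendices A–E. The first three describe gradient descent.

**Lemma 1.** *We have $g(Z_{t+1})\le g(Z_t)$.*

**Lemma 2.** *The following holds for every sufficiently small absolute constant $c_0$. Let $\gamma,\tau>0$ and $\ell\ge\log(e+\tau/\gamma)$ satisfy*
$$\|\Gamma_0\|+2\mu\tau\le\gamma,\qquad\mu\le\gamma,\qquad\gamma r\omega^2\ell\le c_0.\tag{8}$$
*Suppose that $\tau_n\le\tau$, that $U_t$ has full column rank for $t<n$, and that $\sum_{t<n}h_t\|R_t\|_F\le c_0\gamma^{-1/2}$. Then $U_n$ has full column rank, and the following hold.*

*(i) $\|E_t\|_F\le3\omega$ and $\|V_t\|_F\le4\omega$ for $t\le n$, and $\sum_{t<n}\eta_t\beta_t\lesssim\gamma\omega\ell$.*

*(ii) For $t\le n$, the ordered eigenvalues of $\Gamma_t$ satisfy*
$$x_i(t)=\big(x_i(0)+2\mu\tau_t\big)\big(1+O(\gamma\omega^2\ell)\big),$$
*with the last factor in $[1/2,2]$. Hence $\|\Gamma_t\|\le2\gamma$, $\eta_t\le\gamma$ and $h_t\le2\gamma^2$.*

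*(iii) $\|P_n-P_0\|_F\lesssim\sum_{t<n}h_t\|R_t\|_F+\gamma\omega^2\ell$.*

Part (ii) is the orthogonalizing effect: the regularizer adds the same amount to every eigenvalue of $(W_2^TW_2)^{-1}$.

**Lemma 3.** *In the setting of Lemma 2, suppose also that $n\ge1$, that $\|Q_{1,t}^{-1}\|\le k$ for $t<n$, and that $\gamma^{3/2}\omega k\le c_0$. Then $Q_{1,n}$ is invertible, and (3) holds for $t<n$ with*
$$\|H_t-h_tI\|\le\eta_t\big(x_{\max}(0)-x_{\min}(0)\big)+C(\gamma\omega^2\ell+\gamma^{3/2}\omega k)h_t,$$
$$\sum_{t<n}\|\Xi_t\|_F\lesssim k^2\gamma^{3/2}\omega^2\ell.$$

The other two lemmas concern arbitrary perturbed subspace iterations.

**Lemma 4.** *Consider an $(\varepsilon,\zeta)$-iteration on $[t_0,t_1]$. Fix $\nu\ge1$ and put*
$$s_t=\sum_{u=t_0}^{t-1}h_u,\qquad\bar K_t=e^{-s_t\mathcal D}K_{t_0},\qquad S_t=\operatorname{diag}_{j\le r}\max\{1,\nu e^{-(\lambda_j-\lambda_r)s_t}\}.$$
*Let $\Lambda\ge\log(e\nu)\log(e+s_{t_1})$ and $b=\|K_{t_0}\|_F/\nu+\zeta$. Suppose that $S_tQ_{1,t}$ has condition number at most $\kappa$ for $t_0\le t<t_1$, and that $48\varepsilon\kappa\Lambda\le1$. Then*
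$$\sum_{t_0\le t<t_1}h_t\|\mathcal D(K_t)S_t^{-1}\|_F\le8\Lambda b,$$
*and, for $t_0\le t\le t_1$,*
$$\|\bar K_tS_t^{-1}\|_F\le\|K_{t_0}\|_F/\nu,\qquad\|(K_t-\bar K_t)S_t^{-1}\|_F\le\zeta+48\varepsilon\kappa\Lambda b.$$

**Lemma 5.** *Consider an $(\varepsilon,1)$-iteration on $[0,n]$ with $h_t\|G_t\|_F\le\varepsilon$ for $t<n$ and $\varepsilon\mathcal L_n\le1$. Then $\sum_{t<n}h_t\psi_t\lesssim r\log(e+\|K_0\|)$.*

*Initialization.* We have $K_0=\Omega_2\Omega_1^{-1}$ and $\|\Gamma_0\|\le\alpha^{-2}\|\Omega_1^{-1}\|^2$. By (4), (5) and Markov's inequality for $\|\Omega\|_F^2$, with probability at least $1-\delta$,
$$1+\|K_0\|_F\le k_0:=Cr\sqrt m\,\delta^{-3/2},\qquad\|\Gamma_0\|\le\mu.$$
Set
$$\gamma=5\mu^{1/3},\qquad\tau=2\mu^{-2/3},\qquad\ell=2\log(1/\mu),\qquad k=3k_0.$$
Choosing $c$ small in (5) makes $\gamma k^2\omega^2\ell^2$ smaller than any prescribed constant. All smallness conditions below, including (8), follow from this.

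*The subspace stays in the chart.* We prove by induction that, whenever $\tau_n\le\tau$,
$$1+\|K_n\|_F\le k,\qquad\mathcal L_n\le8\ell k.\tag{9}$$
The case $n=0$ is clear. Assume (9) up to $n-1$. Lemma 2 at time $n-1$ gives $\mathcal L_n\le8\ell k+2\gamma^2k\le c_0\gamma^{-1/2}$. By (2), Lemmas 2 and 3 now apply at time $n$.

Split $H_t-h_tI$ into a part of norm at most $\eta_t\mu$ and a part of norm at most $\varepsilon h_t$, where $\varepsilon=C\gamma\omega^2\ell$. Move the first part into $\Xi_t$. This adds at most $k^2\mu\tau\le k^2\gamma$ to $\sum\|\Xi_t\|_F$, so we have an $(\varepsilon,1)$-iteration.

Apply Lemma 4 with $\nu=1$, $\kappa=k$, $\Lambda=\ell$ and $b\le k_0$. It gives $\mathcal L_n\le8\ell k_0$ and $\|K_n\|_F\le\|K_0\|_F+2$, which proves (9).

*The objective.* Let $T$ be the first index with $\tau_T\ge\tau/2$. Then $\tau_T\le\tau$, and Lemma 5 gives $\sum_{t<T}h_t\psi_t\lesssim r\ell$.

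The indices $t<T$ with $\tau_t\ge\tau/4$ have total step size at least $\tau/8$. At these indices, Lemma 2(ii) gives $\Gamma_t\succeq(\gamma/10)I$. Hence $h_t\gtrsim\gamma\eta_t$ and $\|B_t\|\lesssim1/\gamma$. Average (7) over them with weights $\eta_t$. By Lemmas 1 and 2(i),
$$g(Z_T)-f^\star\lesssim\frac{r\ell}{\gamma\tau}+\frac{\omega^2\ell}{\tau}+\mu\Big(\frac r{\gamma^2}+\omega^4\Big)\lesssim r\ell\mu^{1/3}.$$
Lemma 1 extends this bound to later times, proving (i).

*The step rules.* As long as $\tau_t\le\tau$, Lemma 2 gives
$$1+\|X^TV_t\|^2\le17\omega^2\le\frac1{2\gamma}\le\|U_t\|^2\le2\|U_0\|^2.\tag{10}$$
This bound uses only the steps before time $t$. By induction, both proposed rules are therefore admissible up to $T$.

Once (6) holds, we have $\|B-A\|_F^2\lesssim1/\mu$ and $\|UV^TX\|_F^2\lesssim m$. Thus
$$\|A+B\|_F^2=\|B-A\|_F^2+4\|UV^TX\|_F^2\lesssim1/\mu.$$
Since $\|U_0\|^2\ge1/\mu$, the constant step remains admissible. This proves (ii).

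For (iii), put $y_t=\|U_0\|^{-2}+2\mu\tau_t$. Lemma 2(ii) gives $\eta_t\ge y_t/20$, so $y_{t+1}\ge(1+\mu/10)y_t$. As $y_t\le1$ up to time $T$, we get $T\lesssim\mu^{-1}\log\|U_0\|$. ∎

### 4.2 Proof of Theorem 2

Here $\Gamma_0$ is scalar only up to a relative error of order $m^{-1/2}$, while $\|K_0\|$ is of order $m^{1/2}$. Their product is not small, so Lemma 4 with $\nu=1$ does not apply at first. We use the weights $S_t$ until $K$ has shrunk, and then drop them.

Put $p=m^{1/48}$. By hypothesis, $p$ exceeds any prescribed constant multiple of $r\omega/\delta$.

*Initialization.* Define the diagonal contractions
$$D_1(s)=e^{-s(M_1-\lambda_rI)},\qquad D_2(s)=e^{-s(\lambda_rI-M_2)}.$$
Let $s_*=\sup\{s\ge0:\|D_2(s)\|_F\ge p^{16}\}$, and let $D_*=D_2(s_*)$, taken as a limit if $s_*=\infty$. These objects are deterministic. We have $\|D_*\|_F\ge p^{16}$, with equality if $s_*<\infty$.

By (4) and Markov's inequality, with probability at least $1-\delta$,
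$$\|\Omega_1\|\le p,\qquad\|\Omega_1^{-1}\|_F\le p/2,\qquad\|\Omega^T\Omega-mI\|\le p\sqrt m,$$
and all singular values of $D_*\Omega_2$ lie between $\|D_*\|_F/2$ and $2\|D_*\|_F$. Set $\gamma=\|\Gamma_0\|$. On this event,
$$\|K_0\|_F\le p^{25},\qquad\frac1{2\alpha^2m}\le\gamma\le p^{-47},\qquad x_{\max}(0)-x_{\min}(0)\le2\gamma p^{-23}.$$
Take $\tau=\gamma e^p$, $\ell=2p$ and $k=2p^{25}$. Then (8) holds.

*The induction.* Define $s_t,\bar K_t,S_t$ as in Lemma 4, with $t_0=0$ and $\nu=p^{24}$. We claim that every $n\le e^p$ satisfies $\tau_n\le\gamma n$, $\mathcal L_n\le p^{20}$, and
$$\begin{cases}\|(K_n-\bar K_n)S_n^{-1}\|_F\le p^{-9}/4&\text{if }s_n\le s_*,\\ \|K_n\|_F\le4p^{17}&\text{if }s_n>s_*.\end{cases}\tag{11}$$
The case $n=0$ is clear. Assume the claim up to $n-1$.

Consider $t<n$ with $s_t\le s_*$. We have $\bar K_t=D_2(s_t)\Omega_2\Omega_1^{-1}D_1(s_t)$ and $D_2(s_t)\succeq D_*$. Hence $|\bar K_tx|\ge\frac12p^{15}|D_1(s_t)x|$, and (11) yields
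$$|S_tx|\le|x|+2p^9|\bar K_tx|\le|x|+2p^9|K_tx|+\tfrac12|S_tx|.$$
Entrywise comparison also gives $\|\bar K_tS_t^{-1}\|_F\le\|K_0\|_F/\nu\le p$. By (2),
$$\|S_tQ_{1,t}\|\le6p^9,\qquad\|Q_{1,t}^{-1}S_t^{-1}\|\le2p.\tag{12}$$
In both cases of (11), it follows that $\|K_t\|_F$ and $\|Q_{1,t}^{-1}\|$ are at most $k$ for $t<n$.

Lemma 2 at time $n-1$ gives $\tau_n\le\gamma n$ and $\mathcal L_n\le p^{20}+1\le c_0\gamma^{-1/2}$. Lemmas 2 and 3 therefore apply at time $n$. Since $h_t\ge\gamma\eta_t/2$, we obtain an $(\varepsilon,\zeta)$-iteration on $[0,n]$ with
$$\varepsilon=5p^{-23},\qquad\zeta=p^{-17}.$$

Let $t_*$ be the last index in $[0,n]$ with $s_{t_*}\le s_*$. Apply Lemma 4 on $[0,t_*]$ with $\kappa=12p^{10}$, $\Lambda=p^2$ and $b\le2p$. The weighted error is $O(p^{-10})$, which is at most $p^{-9}/4$. By (12), $\mathcal L_{t_*}\lesssim p^{12}$. This completes the step if $t_*=n$.

If $t_*<n$, then $s_*$ is finite and $s_*-s_{t_*}\le h_{t_*}$. Thus $D_2(s_{t_*})\preceq2D_*$, and
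$$\|K_{t_*}\|_F\le2\|D_*\Omega_2\|\,\|\Omega_1^{-1}\|_F+p^{15}\le3p^{17}.$$
Apply Lemma 4 afresh on $[t_*,n]$, now with $\nu=1$, $\kappa=5p^{17}$, $\Lambda=p^2$ and $b\le4p^{17}$. It gives $\|K_n\|_F\le3p^{17}+O(p^{13})$ and $\mathcal L_n-\mathcal L_{t_*}\le32p^{19}$. The claim follows.

*The objective.* Lemma 5 now gives $\sum_{t<n}h_t\psi_t\lesssim r\log m$. Also $\|B_t\|\lesssim1/\gamma$. By (7) and Lemmas 1 and 2(i),
$$\tau_n\big(f(Z_n)-f^\star\big)\le\sum_{t<n}\eta_t\big(f(Z_t)-f^\star\big)\lesssim\frac{r\log m}\gamma+\omega^2\ell\lesssim\alpha^2mr\log m.$$
Finally, (10) holds here too, and $\|U_0\|^2\le2\alpha^2m$. The stated constant step is therefore admissible, by induction. ∎

### 4.3 Proof of Theorem 3

Use Lemma 2 with $\tau=1/\gamma$ and $\ell=3\log(1/\gamma)$. Since $\|R_t\|_F\le\sqrt r$, induction on $n\le\gamma^{-2}$ gives $\tau_n\le\gamma n\le\tau$ and
$$\sum_{t<n}h_t\|R_t\|_F\le2\gamma^2n\sqrt r\le c_0\gamma^{-1/2}.$$
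Part (iii) of that lemma yields
$$|\psi_n-\psi_0|\le\sqrt{2r}\,\|P_n-P_0\|_F\lesssim r\gamma^2n+\chi.$$
By (7), $f(Z_n)\ge f^\star+\psi_n/2$ and $\min_{W_1}f(W_1,W_2^0)=f^\star+\psi_0/2$. ∎

## 5 Conclusion

Plain gradient descent trains shallow linear networks with a bottleneck in polynomial time, without whitening or any rank or gap condition on the data. The regularizer of [1] gives this for every bottleneck width, and standard initialization gives it for sufficiently narrow ones.

Both results need the output layer to dominate at initialization, and Theorem 1 needs a small $\mu$. We have not proved a polynomial bound for correlated inputs from small or balanced initialization, or from standard initialization when $d_1$ is comparable to $d_2$.

## Appendix A: Proof of Lemma 1

The gradients are
$$\nabla_Ug=U\big(\mu B+(1-\mu)A\big)-W_\star\Sigma V,\qquad\nabla_Vg=\Sigma VF-\Sigma W_\star^TU,\tag{13}$$
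where $F=(1-\mu)B+\mu A$. Put $\widehat V=X^TV$ and $z^2=\|U\|^2+\|\widehat V\|^2$.

For a unit direction $(\Delta,\Delta_V)$, write $\widehat\Delta=X^T\Delta_V$. The Hessian form is
$$\begin{aligned}&\|\Delta\widehat V^T+U\widehat\Delta^T\|_F^2+2\langle U\widehat V^T-Y,\Delta\widehat\Delta^T\rangle+\mu\langle B-A,\Delta^T\Delta-\widehat\Delta^T\widehat\Delta\rangle\\&\quad+\tfrac\mu2\|U^T\Delta+\Delta^TU-\widehat V^T\widehat\Delta-\widehat\Delta^T\widehat V\|_F^2.\end{aligned}$$
It is at most $z^2+(1+z^2/2)+\mu z^2+2\mu z^2\le1+3z^2$.

By (13), $z$ increases along one step by at most $\eta(1+z^2)z\le z/5$. The Hessian is therefore bounded above by $1/\eta$ on the whole segment, and Taylor's theorem gives the claim. ∎

## Appendix B: Proof of Lemma 2

We use induction on $n$, starting from $\|E_0\|_F\le\omega+\omega\sqrt{r\gamma}\le2\omega$. For $t<n$, assume only that $\|E_t\|_F\le3\omega$ and that the factors in (ii) lie in $[1/2,2]$. These imply the stated bounds on $V_t,\Gamma_t,\eta_t,h_t$. The constants hidden below do not depend on $n$ or $c_0$.

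We drop the index $t$ and mark the next iterate by $+$. In terms of $E$, (13) reads
$$\nabla_Ug=U\big(\mu(B-A)+E^T\Sigma V\big)-R\Gamma^{1/2}-(I-P)W_\star\Sigma E,$$
$$\nabla_Vg=\Sigma EF-\mu\Sigma W_\star^T(U-JA).$$
Put $a=\eta\omega(\mu\omega+\beta)$ and $q=h\|R\|_F+a$. Both are $O(\gamma\omega^2)$.

*One step of the output layer.* Write
$$U'=U(I-\eta\mu B),\qquad U''=U'(I+\Theta),\qquad U^+=U''+\Psi,$$
where
$$\Theta=\eta(I-\eta\mu B)^{-1}(\mu A-E^T\Sigma V),\qquad\Psi=\eta R\Gamma^{1/2}+\eta(I-P)W_\star\Sigma E.$$
Then $\|\Theta\|_F\lesssim a$, $\|\Psi\|_F\|\Gamma\|^{1/2}\le q$ and $U''^T\Psi=0$.

The first operation maps each singular value $\sigma$ to $\sigma(1-\eta\mu\sigma^2)$. It preserves their order because $\eta\sigma^2\le1/5$. The second multiplies each by $1+O(a)$. The third adds $\Psi^T\Psi$ to the Gram matrix, and so multiplies each by $1+O(q^2)$. Hence $U^+$ has full rank and
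$$x_i^+=\big(x_i+2\eta\mu(1+O(\mu))\big)e^{O(a+q^2)}.\tag{14}$$

The corresponding changes in $J$ are
$$J'-J=\eta\mu U(I-\eta\mu B)^{-1},\quad J''=J'(I+\Theta)^{-T},\quad J^+-J''=(I-J''\Psi^T)\Psi\Gamma^+.$$
Thus $\|J^+-J\|_F\lesssim\eta\mu\|U\|_F+\sqrt\gamma\,q$.

*Tracking by the first layer.* We have $E^+=E-\eta\Sigma EF+\Phi$, where
$$\Phi=\eta\mu\Sigma W_\star^T(U-JA)-W_\star^T(J^+-J),\qquad\|\Phi\|_F\lesssim\omega\big(\eta\mu\|U\|_F+\sqrt\gamma\,q\big).$$
Let $\mathcal F=\sum_{t<n}\|\Phi_t\|_F$ and $\mathcal E=\sum_{t<n}\eta_t\beta_t$.

Work in an eigenbasis of $\Sigma$. The homogeneous recursion multiplies the row with eigenvalue $\sigma\in[0,1]$ by $I-\eta\sigma F$, and $I/(4\gamma)\preceq F\preceq I/\eta$. Between times $u$ and $t$, the norm of this row is therefore multiplied by at most $e^{-\sigma y}$, where $y=(\tau_t-\tau_u)/(4\gamma)$. Since $\sigma e^{-\sigma y}\le1/(1+y)$, variation of constants and (1) give
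$$\|E_n\|_F\le2\omega+\mathcal F,\qquad\mathcal E\le8\gamma\ell(2\omega+\mathcal F).\tag{15}$$

*Closing the induction.* Put $y_t=x_{\min}(0)+2\mu\tau_t$. For $t<n$, we have $\|U_t\|^2\le2/y_t$ and $y_{t+1}\le2y_t$. Therefore
$$\sum_{t<n}\eta_t\mu\|U_t\|_F\lesssim\sqrt r\sum_{t<n}\big(\sqrt{y_{t+1}}-\sqrt{y_t}\big)\le\sqrt{r\gamma}.$$
Also $\sum a_t\le\gamma\omega^2+\omega\mathcal E$. Using (8), (15) and the hypothesis on $\sum h_t\|R_t\|_F$, we obtain
$$\mathcal F\lesssim\sqrt{c_0}\,\omega+c_0(2\omega+\mathcal F).$$
For small $c_0$ this forces $\mathcal F\le\omega$, which proves (i).

It follows that $\sum a_t\lesssim\gamma\omega^2\ell$ and $\sum q_t^2\lesssim\sum a_t+\gamma^{3/2}\sqrt r\lesssim\gamma\omega^2\ell$. Iterating (14) and using $\mu\le\gamma$ proves (ii). Finally,
$$\|P^+-P\|_F=\sqrt2\,\|\Psi(\Gamma^+)^{1/2}\|_F\lesssim q,$$
and summation proves (iii). ∎

## Appendix C: Proof of Lemma 3

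By (13), the top block of $U^+$ is $U_1^+=Q_1(I+\Theta)B^{1/2}$, where now
$$\Theta=-\eta\mu B-\eta(1-\mu)B^{1/2}A\Gamma^{1/2}+\eta Q_1^{-1}(W_\star\Sigma V)_1\Gamma^{1/2}.$$
Since $\eta\|B\|\le1/5$ and $\eta\|U\|\le\sqrt{2\gamma}$, Lemma 2 gives $\|\Theta\|\lesssim\mu+\gamma\omega^2+\gamma^{3/2}\omega k$. This is at most $1/2$ for small $c_0$, so $U_1^+$ is invertible.

We have $LU=0$ and $W_\star\Sigma V=MQ\Gamma^{1/2}+W_\star\Sigma E$. Therefore
$$K^+-K=LU^+(U_1^+)^{-1}=\eta\big(-G\Gamma^{1/2}+LW_\star\Sigma E\big)\Gamma^{1/2}(I+\Theta)^{-1}Q_1^{-1}.$$
This is (3), with $H=\eta\Gamma(I+\Theta)^{-1}$ and $\|\Xi\|_F\lesssim\eta k^2\omega\sqrt\gamma\,\beta$. Moreover,
$$\|H-hI\|\le\eta(x_{\max}-x_{\min})+2h\|\Theta\|.$$
Parts (i) and (ii) of Lemma 2 give the two claimed bounds. ∎

## Appendix D: Proof of Lemma 4

Let $v_t=\|\mathcal D(K_t)S_t^{-1}\|_F$ and $\mathcal N=\sum_{t_0\le t<t_1}h_tv_t$. Write $K_{t+1}=e^{-h_t\mathcal D}K_t+\Phi_t$, where
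$$\Phi_t=(I-h_t\mathcal D-e^{-h_t\mathcal D})K_t-\mathcal D(K_t)Q_{1,t}(H_t-h_tI)Q_{1,t}^{-1}+\Xi_t.$$
After multiplication by $S_t^{-1}$, the first term has norm at most $h_t^2v_t$. The second becomes
$$-\mathcal D(K_t)S_t^{-1}\,(S_tQ_{1,t})(H_t-h_tI)(S_tQ_{1,t})^{-1},$$
which has norm at most $\varepsilon\kappa h_tv_t$. Since $S_{t+1}^{-1}\preceq3S_t^{-1}$ and $S_{t+1}\succeq I$,
$$\sum_t\|\Phi_tS_{t+1}^{-1}\|_F\le6\varepsilon\kappa\mathcal N+\zeta.\tag{16}$$

Consider entry $(i,j)$, and put $\sigma=\lambda_j-\lambda_{r+i}$ and $y=s_t-s_u$. From time $u$ to time $t\ge u$, the homogeneous recursion multiplies the weighted entry by
$$e^{-\sigma y}\frac{(S_u)_{jj}}{(S_t)_{jj}}\le\min\{1,\nu e^{-\sigma y}\}.$$
This proves the bound on $\bar K_t$. It also shows that $\|(K_t-\bar K_t)S_t^{-1}\|_F$ is at most the right side of (16).

For $\sigma\in[0,1]$ we have $\sigma\min\{1,\nu e^{-\sigma y}\}\le2\log(e\nu)/(1+y)$. Variation of constants, (1) and (16) now give
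$$\mathcal N\le4\Lambda(b+6\varepsilon\kappa\mathcal N).$$
Hence $\mathcal N\le8\Lambda b$, and substitution into (16) completes the proof. ∎

## Appendix E: Proof of Lemma 5

Let $\phi=\frac12\log\det(I+K^TK)\ge0$ and $\Delta=(K^+-K)Q_1=-GH+\Xi Q_1$. Then
$$Q_1^T(I+K^{+T}K^+)Q_1=I+Q_2^T\Delta+\Delta^TQ_2+\Delta^T\Delta.$$
Use $\log\det S\le\operatorname{tr}(S-I)$ for $S\succ0$, together with (2). This gives
$$\begin{aligned}\phi^+-\phi&\le\langle Q_2,\Delta\rangle+\tfrac12\|\Delta\|_F^2\\&\le-h\psi+\sqrt r\big(\varepsilon h\|G\|_F+\|\Xi\|_F\big)+4h^2\|G\|_F^2+\|\Xi\|_F^2.\end{aligned}$$
Summing yields $\sum_{t<n}h_t\psi_t\le\phi_0+2\sqrt r+5$, and $\phi_0\le r\log(1+\|K_0\|)$. ∎
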